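\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\title{The Bradley--Terry condition on sparse graphs is\\ $L_1$--testable below the birthday bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given winning probabilities on the edges of a bounded-degree graph with $n$ vertices, we show that $\tilde O(n^{2/5})$ queries suffice to decide whether they come from a Bradley--Terry model or are $L_1$--far from every such model. Equivalently, we test whether the associated Markov chain is reversible. Exhibiting an unbalanced cycle takes $\Omega(\sqrt n)$ queries. The exponent $2/5$ is optimal among algorithms that, like ours, choose their queries without regard to who is the favourite in each match, and every algorithm needs $n^{1/3-o(1)}$ queries. This answers a question of Georgakopoulos and Tyros.
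\end{abstract}

\section{Introduction}

Consider $n$ players, each of whom meets only a few opponents, and let $p_{xy}=1-p_{yx}$ be the probability that $x$ wins when playing $y$. These probabilities follow a Bradley--Terry model \cite{BT} if there are scores $a(x)>0$ with
\begin{equation}\label{bt}
p_{xy}=\frac{a(x)}{a(x)+a(y)}
\end{equation}
whenever $x$ and $y$ meet. By Kolmogorov's criterion, this happens exactly when every cycle of matches is \emph{balanced}, meaning that the odds along it multiply to 1.

When all pairs meet, Georgakopoulos and Tyros \cite{GT} showed that \eqref{bt} can be tested by inspecting a constant number of random triangles. They asked whether it is also testable in the model for sparse graphs \cite[Problem 6.2]{GT}. As in their paper, a query returns the exact value of $p_{xy}$; for statistical tests based on match outcomes see \cite{MS}.

A sparse graph need not have short cycles, and the birthday paradox suggests that about $\sqrt n$ queries are needed to find any cycle at all. This is the correct answer for the closest problems studied so far. Goldreich and Ron proved that bipartiteness, which is balance over $\Z_2$, can be tested with $\tilde O(\sqrt n)$ queries \cite{GR99} and requires $\Omega(\sqrt n)$ even with two-sided error \cite{GR02}. Their algorithm has been sharpened \cite{FR}, and there are versions for signed graphs \cite{AA} and for linear equations modulo $q$ and unique games \cite{PY,Y1}. All these problems contain bipartiteness, and so inherit its lower bound.

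\medskip
We show that the Bradley--Terry condition behaves differently. The answer to the question of \cite{GT} is negative, as a polynomial number of queries is needed. However, \emph{$\tilde O(n^{2/5})$ queries are enough, for every graph and all winning probabilities}. We prove that $2/5$ is the right exponent for a wide class of algorithms containing ours. For unrestricted algorithms our lower bound has exponent $1/3$, and we do not close this gap.

Our algorithm has to reject some inputs of which it has seen only a forest, and a forest always satisfies \eqref{bt}. It does so by showing that a Bradley--Terry model with the observed statistics would need more than $n$ players. Roughly, unbalanced cycles force the accumulated log-odds of a random walk of length $T$ to spread over $\sqrt T$ levels. If $T$ queries produce no collision, then each level holds about $T^2$ players. These two findings are incompatible once $T^{5/2}>n$.

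The algebraic reason is that $\R$ has no torsion. In Section~\ref{secGroups} we prove that, for a group of polynomial growth, balance is testable with $o(\sqrt n)$ queries if and only if the group is torsion-free.

\section{Preliminaries}

\subsection{Property testing}

We combine the bounded-degree model of \cite{GR02} with the $L_1$ distance of \cite{BRY}. A \emph{stochastic graph} $(G,p)$ consists of a simple graph $G=(V,E)$ with $n\geq3$ vertices and maximum degree at most $d$, and numbers $p_{xy}=1-p_{yx}\in(0,1)$ for $xy\in E$. An algorithm knows $V$ and $d$. A \emph{query} $(x,i)$ returns the $i$th neighbour $y$ of $x$, if there is one, together with $p_{xy}$.

Let $0<\eps\leq1$. We call $(G,p)$ \emph{$\eps$-far} if $\sum_{xy\in E}|p_{xy}-p'_{xy}|\geq\eps dn$ for every $p'$ satisfying \eqref{bt} on $E$. (In \cite{GT} the threshold is $\eps n$, which only rescales $\eps$.) An \emph{$\eps$-tester} accepts every input satisfying \eqref{bt}, and rejects every $\eps$-far input, with probability at least $2/3$. It is \emph{one-sided} if it never rejects an input satisfying \eqref{bt}.

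The \emph{direction} of an edge records which of its endvertices is the favourite. An \emph{$r$-round} tester proceeds in $r$ rounds. Within a round it makes queries adaptively, learning the neighbour $y$ and the unordered pair $\{p_{xy},p_{yx}\}$ at once, but the directions of the edges found are disclosed only when the round ends. Thus a tester that explores $G$ without looking at $p$ needs one round, and any tester making $q$ queries needs at most $q$ rounds.

\subsection{Stochastic graphs}

Put $f(xy)=\ln(p_{yx}/p_{xy})=-f(yx)$, so that $p_{xy}=1/(1+e^{f(xy)})$. Then \eqref{bt} says that $f$ is a \emph{gradient}: $f(xy)=\phi(y)-\phi(x)$ on $E$, where $\phi=\ln a$. It also says that the Markov chain with transition probabilities $p_{xy}/n$ along the edges is reversible with respect to a positive measure, namely $1/a$. So all our results apply to reversibility as well. For a walk $C$ we write $f(C)$ for the sum of $f$ along $C$.

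By the \emph{random walk} $X_0,X_1,\dots$ on a graph we mean the one that moves to each neighbour with probability $1/(2d)$ and otherwise stays put. We set $f(xx)=0$ and $S_s=f(X_0X_1)+\dots+f(X_{s-1}X_s)$. Under $\PP_x$ the walk starts at $x$. Under $\PP$ it starts at a uniform vertex, and is stationary and reversible. For $F\subseteq E$ let
\[\mu(F)=\frac{|F|}{dn}=\PP(X_0X_1\in F).\]

We can now state our results.

\begin{theorem}\label{main}
The Bradley--Terry condition has a one-round $\eps$-tester that makes $n^{2/5}(\eps^{-1}\log n)^{O(1)}$ queries.
\end{theorem}

The bound does not depend on $d$, or on how close the $p_{xy}$ are to 0 or 1.

\begin{theorem}\label{lower}
There is a constant $d$ such that, for $\eps=10^{-3}$ and large $n$, every $r$-round $\eps$-tester makes at least $n^{2/5}r^{-1/5}/\ln^2n$ queries. In particular, every $\eps$-tester makes at least $n^{1/3}/\ln^2 n$ queries.
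\end{theorem}

The birthday bound returns under each of three natural strengthenings of the task. The second contrasts with tournaments, where one algorithm serves for both distances \cite[Remark 2]{GT}.

\begin{proposition}\label{root}
For the same $d$ and $\eps$, each of the following needs $\Omega(\sqrt n)$ queries:
\begin{enumerate}[(i)]
\item one-sided $\eps$-testing;
\item $\eps$-testing in $L_0$, where the distance counts the edges on which $p\neq p'$;
\item for fixed $0<\eps'<\eps$, distinguishing $\eps$-far inputs from inputs that are not $\eps'$-far.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem \ref{main}}\label{secMain}

We first reduce the problem to closed walks of polylogarithmic length. We then show how to control these when $|f|\leq1$, and finally remove this assumption. Throughout, $0<\delta\leq1/4$.

\subsection{Short cycles suffice}

We need two known decompositions. The first is the ball-growing argument of Awerbuch \cite{Aw}.

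\begin{lemma}\label{balls}
A graph on $n$ vertices can be split into components of radius at most $R=\lceil4\delta^{-1}\ln n\rceil$ by deleting at most a $\delta$ fraction of its edges.
\end{lemma}
\begin{proof}
Grow a ball around any vertex until the number of edges leaving it is at most $\delta$ times the number inside it. Until then, each step multiplies the latter by more than $1+\delta$, so we stop by radius $R$. Delete the leaving edges, set the ball aside, and repeat.
\end{proof}

The second is a consequence of Seymour's theorem on fractional packings of directed cycles \cite{Se}: a directed multigraph with $m\geq2$ arcs and no directed cycle of length at most $g$ can be made acyclic by deleting $O(g^{-1}m\log^2m)$ arcs.

\begin{lemma}\label{short}
Let $\eta=\eps^3/2000$. There is an integer $\Lambda=\Lambda(n,\eps)=O(\eps^{-2}\log^3n)$ with the following property. If $\mu(F)\leq\eps/2$ and every closed walk $C$ of length at most $\Lambda$ in $G-F$ satisfies
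\begin{equation}\label{rel}
|f(C)|\leq\eta\max_{e\in C}|f(e)|,
\end{equation}
then $(G,p)$ is not $\eps$-far.
\end{lemma}
\begin{proof}
Let $\delta=\eps/10$, so that $\eta=\delta^3/2$. Choose $g=O(\delta^{-1}\log^2n)$ so that Seymour's bound is at most $\delta m$ for all $m\leq n^2$, and let $\Lambda=g(2R+1)$.

Discard $F$. Call a remaining edge \emph{light} if $|f|\leq2\delta^{-2}$ on it, and \emph{heavy} otherwise. Apply Lemma~\ref{balls} to the graph of light edges, discarding at most $\delta|E|$ of them, and call the components \emph{clusters}. Take a spanning tree of depth at most $R$ in each cluster, and choose $\psi:V\to\R$ whose gradient equals $f$ on these trees. Applying \eqref{rel} to the fundamental cycles gives
\begin{equation}\label{psi}
|\psi(y)-\psi(x)-f(xy)|\leq\delta\quad\text{for every remaining light edge }xy.
\end{equation}

Cut each cluster into \emph{slabs} according to the value of $\lfloor\delta^2\psi(x)+\xi\rfloor$, where $\xi$ is uniform in $[0,1]$. By \eqref{psi}, a remaining edge with $|f|\leq1/\delta$ joins different slabs with probability at most $2\delta$. Fix $\xi$ for which there are at most $2\delta|E|$ such edges, and discard them.

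Let $D$ be the directed multigraph on the set of slabs that has an arc for each remaining edge which is heavy or joins different slabs, oriented so that $f>0$. Every arc has $f>1/\delta$, and by \eqref{psi} a light arc leads to a higher slab of the same cluster.

Suppose that $D$ has a directed cycle, possibly a loop, of length at most $g$. It must contain heavy arcs; call them $e_1,\dots,e_k$ in cyclic order. The head $x$ of $e_i$ and the tail $y$ of $e_{i+1}$ lie in the same cluster, and $\psi(y)-\psi(x)>-\delta^{-2}$. Joining these pairs by tree paths gives a closed walk $C$ of length at most $\Lambda$ with
\[f(C)>\sum_i\big(f(e_i)-\delta^{-2}\big)>\tfrac12\max_{e\in C}|f(e)|.\]
This contradicts \eqref{rel}. Hence $D$ becomes acyclic after we discard at most $\delta|E|$ further edges.

Number the slabs so that all remaining arcs go upwards. Let $\phi(x)$ be $\psi(x)$ plus a large multiple of the number of the slab of $x$, and let $p'$ be given by the scores $e^\phi$. On a remaining edge inside a slab, $|p_{xy}-p'_{xy}|\leq\delta$ by \eqref{psi}. On a remaining arc $xy$, both $p_{xy}$ and $p'_{xy}$ are less than $e^{-1/\delta}\leq\delta$. The total change is therefore at most $|F|+5\delta|E|<\eps dn$.
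\end{proof}

\subsection{Predictable and recurrent vertices}

Let $K^t_x$ be the law of $X_\tau$ under $\PP_x$, where $\tau$ is uniform in $\{0,\dots,t-1\}$ and independent of the walk. The next lemma is an instance of the entropy method for random walks; compare \cite{BDKY}.

\begin{lemma}\label{entropy}
If $t\geq s\delta^{-2}\ln n$, then $\E\,\tv(K^t_{X_0},K^t_{X_s})\leq\delta$.
\end{lemma}
\begin{proof}
Let $P$ be the transition matrix, and let $H_i\in[0,\ln n]$ be the conditional entropy of $X_i$ given $X_0$. By stationarity, the expected relative entropy of $P^i(X_s,\cdot)$ with respect to $P^{s+i}(X_0,\cdot)$ is $H_{s+i}-H_i$. The sum of these numbers over $0\leq i<t$ telescopes to at most $s\ln n$. Let $K'_x$ be the law of $X_{s+\tau}$ under $\PP_x$. Pinsker's inequality and convexity give $\E\,\tv(K^t_{X_s},K'_{X_0})\leq\sqrt{s\ln n/(2t)}\leq\delta/\sqrt2$. Finally, $\tv(K'_x,K^t_x)\leq s/t\leq\delta^2$.
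\end{proof}

Put $t_1=\lceil\delta^{-2}\ln n\rceil$ and $t_2=t_1^2$. From now on $\tau$ is uniform in $\{0,\dots,t_1-1\}$. The quantity
\[\alpha(x)=\min_{h:V\to\R}\PP_x\big(S_\tau\neq h(X_\tau)\big)\]
measures how hard it is to predict the sum along a walk from its endpoints.

\begin{lemma}\label{predict}
For every $U\subseteq V$ there is $F\subseteq E$ with $\mu(F)\leq\frac2n\sum_{x\in U}\alpha(x)+3\delta$ such that $f$ is a gradient on $G[U]-F$.
\end{lemma}
\begin{proof}
We use correlated sampling \cite{KT}; a similar partition appears in \cite{Y2}. Take independent uniform pairs $(v_i,\xi_i)\in V\times[0,1]$, and let $\rho(x)=v_i$ for the least $i$ with $\xi_i<K_x^{t_1}(v_i)$. Then $\rho(x)$ has law $K_x^{t_1}$, and $\rho(x)\neq\rho(y)$ with probability at most $2\tv(K^{t_1}_x,K^{t_1}_y)$.

Let $h_x$ attain $\alpha(x)$, and put $\phi(x)=-h_x(\rho(x))$. We have $f(xy)=\phi(y)-\phi(x)$ whenever
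\[\rho(x)=\rho(y)\quad\text{and}\quad h_x(\rho(y))=f(xy)+h_y(\rho(y)).\]
Take $(x,y)=(X_0,X_1)$. The first condition fails with probability at most $2\delta$ by Lemma~\ref{entropy}. In the second we may replace $\rho(y)$ by $X_{1+\tau}$, which has the same conditional law. It then holds provided that
\[S_{1+\tau}=h_{X_0}(X_{1+\tau})\quad\text{and}\quad S_{1+\tau}-S_1=h_{X_1}(X_{1+\tau}).\]
Given $X_0$, the former fails with probability at most $\alpha(X_0)+1/t_1$. Given $X_1$, the latter fails with probability $\alpha(X_1)$. So the set $F$ of edges of $G[U]$ on which $f$ differs from the gradient of $\phi$ satisfies the required bound in expectation.
\end{proof}

Given positive integers $T$ and $\Lambda$, let
\[L=|\{0\leq s<T:|S_s|\leq1\}|\qquad\text{and}\qquad\ell=23\,\Lambda\,\delta^{-3/2}\sqrt T.\]
Call $x$ \emph{recurrent} if $\PP_x(L>\ell)\geq1/2$. The following lemma is the heart of the proof: it shows that cycles are nearly balanced without our having to find them.

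\begin{lemma}\label{recur}
There is $F\subseteq E$ with $\mu(F)\leq\delta$ such that $|f(C)|\leq\delta$ for every closed walk $C$ of length at most $\Lambda$ in $G-F$ that visits a recurrent vertex.
\end{lemma}
\begin{proof}
Equip $V\times\R$ with the product of the uniform probability measure and Lebesgue measure. The operator $\tilde Pg(x,z)=\E_x\,g(X_1,z+S_1)$ is self-adjoint on $L^2(V\times\R)$. Define
\[g(x,z)=\sum_{s<T}\PP_x(|z+S_s|\leq2),\qquad u=\min(1,2g/\ell),\qquad u_x=u(x,\cdot).\]
Then $g-\tilde Pg\leq\one_{|z|\leq2}$. Each $u_x$ has compact support, and $\|u_x\|_2^2\leq8T/\ell$ since $\int g(x,z)\,dz=4T$. If $x$ is recurrent, then $u_x=1$ on $[-1,1]$.

Let $\Delta(xy)=\|u_x-u_y(\cdot+f(xy))\|_2=\Delta(yx)$. As $u$ is a non-decreasing $(2/\ell)$-Lipschitz function of $g$,
\begin{align*}
\E\,\Delta(X_0X_1)^2&\leq\frac2\ell\,\E\!\int\!\big(u(X_0,z)-u(X_1,z+S_1)\big)\big(g(X_0,z)-g(X_1,z+S_1)\big)\,dz\\
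&=\frac4\ell\langle u,g-\tilde Pg\rangle\leq\frac{16}\ell.
\end{align*}
Let $F$ consist of the edges with $\Delta>4/\sqrt{\ell\delta}$. Then $\mu(F)\leq\delta$.

Let $C$ be as in the statement, based at a recurrent vertex $x$. We may assume that $\sigma=f(C)>0$, reversing $C$ if necessary. The triangle inequality along $C$ gives $\|u_x-u_x(\cdot+\sigma)\|_2\leq4\Lambda/\sqrt{\ell\delta}$. For $0\leq z<\min(\sigma,1)$, the function $u_x^2$ falls from 1 to 0 along the progression $z,z+\sigma,z+2\sigma,\dots$, and these progressions are disjoint. Together with the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{tele}
\min(\sigma,1)\leq\int|u_x(z)^2-u_x(z+\sigma)^2|\,dz\leq2\sqrt{\frac{8T}\ell}\cdot\frac{4\Lambda}{\sqrt{\ell\delta}}\leq\delta.
\end{equation}
Hence $\sigma\leq\delta$.
\end{proof}

\subsection{Bounded odds}

Set
\[T=\lceil n^{2/5}\rceil,\qquad m=\Big\lceil\frac{3t_2\,n\,\ell}{\delta T}\Big\rceil,\qquad k=\lceil8\sqrt m/\delta\rceil.\]
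A \emph{trial} at a vertex $x$ consists of three steps, each using fresh randomness.
\begin{enumerate}
\item Run a random walk of length $\tau$ from $x$. Let $y$ be its endpoint and $\sigma$ the sum of $f$ along it.
\item Run $k$ walks from $x$ and $k$ walks from $y$, with independent lengths uniform in $\{0,\dots,t_2-1\}$. If a walk from $x$ and a walk from $y$ have the same endpoint, then the first such pair forms a walk from $x$ to $y$; let $\sigma'$ be the sum of $f$ along it. Otherwise $\sigma'$ is undefined.
\item Run a walk of length $T$ from $x$, and record $L$.
\end{enumerate}
The trial raises an \emph{alarm} if $\sigma'$ is defined and $\sigma'\neq\sigma$, or if $\sigma'$ is undefined and $L\leq\ell$. It makes at most
\[t_1+2kt_2+T=n^{2/5}(\Lambda\delta^{-1}\log n)^{O(1)}\]
queries, whose choice does not depend on $f$. A trial at an isolated vertex never raises an alarm.

\begin{proposition}\label{trial}
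Suppose that $|f|\leq1$, and let $b$ be the probability that a trial at a uniform vertex raises an alarm.
\begin{enumerate}[(i)]
\item If $f$ is a gradient, then $b\leq5\delta$.
\item There is $F\subseteq E$ with $\mu(F)\leq4b+4\delta$ such that $|f(C)|\leq\delta$ for every closed walk $C$ of length at most $\Lambda$ in $G-F$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $f$ be the gradient of $\phi$. Then only the second kind of alarm is possible. For $i\in\Z$ let $V_i=\{v:i\leq\phi(v)<i+1\}$, and call $i$ \emph{wide} if $\sum_{|i'-i|\leq t_2}|V_{i'}|>m$. At most $3t_2n/m$ integers are wide.

Fix $i$, and let $\mathcal E_s$ be the event that $X_s\in V_i$ and at most $\ell$ of $X_s,\dots,X_{s+T-1}$ lie in $V_i$. If $s<T$ and $\mathcal E_s$ occurs, then $s$ is one of the last $\lfloor\ell\rfloor$ visits to $V_i$ before time $T$. So at most $\ell$ of $\mathcal E_0,\dots,\mathcal E_{T-1}$ occur, and stationarity gives
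\[\PP(X_0\in V_i,\ L\leq\ell)\leq\PP(\mathcal E_0)\leq\ell/T.\]
Alarms at vertices $x\in V_i$ with $i$ wide thus contribute at most $3t_2n\ell/(mT)\leq\delta$ to $b$.

By Lemma~\ref{entropy} and Markov's inequality, $\tv(K_x^{t_2},K_y^{t_2})>1/2$ has probability at most $2\delta$. It remains to consider pairs $x,y$ for which this distance is at most $1/2$, and $x\in V_i$ with $i$ not wide. Since $|f|\leq1$, the measure $\min(K_x^{t_2},K_y^{t_2})$ is then supported on at most $m$ vertices. Its mass is at least $1/2$, so we can carve out of it $m$ disjoint pieces of mass $1/(4m)$, each sitting at a single vertex.

Regard each endpoint in Step 2 as falling into each piece with probability $1/(4m)$. Let $\Xi$ count the pairs of walks, one from $x$ and one from $y$, that fall into the same piece. Then $\E\,\Xi=k^2/(16m)$ and $\operatorname{Var}\Xi\leq\E\,\Xi+2k^3m/(4m)^3$. By Chebyshev's inequality, $\sigma'$ is undefined with probability at most $16m/k^2+8/k\leq2\delta$.

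(ii) Let $U$ be the set of non-recurrent vertices. Given $x$ and $y$, the outcome of Step 2 is independent of $\sigma$. So for each $x$, with probability at least $\alpha(x)$ the value $\sigma'$ is undefined or differs from $\sigma$. Step 3 is independent of this, and hence a trial at $x\in U$ raises an alarm with probability at least $\alpha(x)/2$. Thus $\frac1n\sum_{x\in U}\alpha(x)\leq2b$. Let $F$ be the union of the sets given by Lemmas~\ref{predict} and~\ref{recur}. A closed walk either stays in $U$ or visits a recurrent vertex, and the claim follows.
\end{proof}

\subsection{Arbitrary odds}

In general $f$ may take values on as many as $n$ widely separated scales, and we cannot afford to test each of them. We show that, on average, only polylogarithmically many scales matter at each vertex.

Let $\eta$ and $\Lambda$ be as in Lemma~\ref{short}, and put
\[\gamma=\frac\eta{8\Lambda^2},\qquad Z_0=16\log_2^2n,\qquad t=\Big\lceil\frac{24Z_0}{\eps\gamma^2}\Big\rceil.\]
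For $j\in\Z$, let $f_j=2^{-j}f$, and let $G_j$ be the spanning subgraph formed by the edges with $|f_j|\leq1$. The symbols $\PP^j$ and $\E^j$ refer to a random walk $\omega=(X_0,\dots,X_t)$ on $G_j$. Let $S$ and $W$ be the sums of $f_j$ and of $|f_j|$ along $\omega$, and define
\[h(x,j)=\E^j_x\min(1,W),\qquad Z=\sum_{j\in\Z}\E^j\big(1-\cos(S/\Lambda)\big).\]
Every edge $e$ satisfies $\sum_{j:e\in G_j}|f_j(e)|\leq2$. Consequently
\begin{equation}\label{mass}
\sum_{x,j}h(x,j)\leq n\sum_j\E^jW\leq2tn.
\end{equation}

\begin{lemma}\label{scales}
\begin{enumerate}[(i)]
\item If $f$ is a gradient, then $Z\leq Z_0$.
\item If $Z\leq3Z_0$, then there is $F\subseteq E$ with $\mu(F)\leq\eps/4$ such that the following holds for all $j$. Every closed walk $C$ of length at most $\Lambda$ in $G_j-F$ that visits a vertex $x$ with $h(x,j)<1/4$ satisfies $|f_j(C)|\leq\eta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
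(i) Let $D_i$ be the set of vertices whose component in $G_i$ is at least twice as large as their component in $G_{i-1}$. Each vertex lies in at most $\log_2n$ of the sets $D_i$.

Consider a walk on $G_j$ with $S\neq0$. As $f$ is a gradient, there is a largest $s\geq0$ such that $X_0$ and $X_t$ lie in one component of $G_{j-s}$, and then $|S|\leq n2^{-s}$. The two vertices lie in different components of $G_{j-s-1}$, so one of them belongs to $D_{j-s}$. Since $X_0$ and $X_t$ are both uniform,
\[Z\leq\sum_{s\geq0}2\min(1,n^24^{-s})\sum_j\frac{2|D_{j-s}|}n\leq4(\log_2n+3)\log_2n\leq Z_0.\]

(ii) Fix $j$, and let $M(x,y)=\PP^j_x(X_1=y)\,e^{\mathrm if_j(xy)/\Lambda}$. This matrix is Hermitian, and its spectrum lies in $[0,1]$ because the walk stays put with probability at least $1/2$. Let $v=M^t\one$, so that $v(x)=\E^j_xe^{\mathrm iS/\Lambda}$, and put $\Delta_j(xy)=|v(x)-e^{\mathrm if_j(xy)/\Lambda}v(y)|$. We take inner products with respect to the uniform probability measure. As $\theta^{2t}(1-\theta)\leq(1-\theta^t)/t$ on $[0,1]$,
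\[\E^j\Delta_j(X_0X_1)^2=2\langle\one,M^{2t}(I-M)\one\rangle\leq\frac2t\langle\one,(I-M^t)\one\rangle=\frac2t\,\E^j\big(1-\cos(S/\Lambda)\big).\]
Let $F$ be the set of edges $e$ such that $e\in G_j$ and $\Delta_j(e)>\gamma$ for some $j$. Summing over $j$ gives $\mu(F)\leq2Z/(t\gamma^2)\leq\eps/4$.

Now let $C$ and $x$ be as in the statement. We have $|1-v(x)|\leq2h(x,j)<1/2$, and the triangle inequality along $C$ gives $|v(x)|\,|1-e^{\mathrm if_j(C)/\Lambda}|\leq\Lambda\gamma$. Moreover $|f_j(C)|\leq\Lambda$, and $|1-e^{\mathrm i\theta}|\geq|\theta|/2$ for $|\theta|\leq1$. Therefore $|f_j(C)|\leq4\Lambda^2\gamma=\eta/2$.
\end{proof}

The pairs $(x,j)$ not covered by this lemma are few by \eqref{mass}. We will assemble them into one graph with bounded odds.

\begin{proof}[Proof of Theorem \ref{main}]
We begin with a procedure that samples a scale and a walk. Take a stationary step $yy'$ of the walk on $G$. Select each $j$ for which $yy'$ is an edge of $G_j$ with probability $|f_j(yy')|/2$, and give up with the remaining probability. Choose a uniform position for $yy'$ in a walk of length $t$, and complete this walk by running the random walk on $G_j$ backwards from $y$ and forwards from $y'$. By reversibility, each pair $(\omega,j)$ arises with probability $\PP^j(\omega)W/(2t)$. Output it with probability $\min(1,W)/W$, and give up otherwise.

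The procedure outputs a walk starting at $x$, with scale $j$, with probability $h(x,j)/(2tn)$. Moreover the variable $2t(1-\cos(S/\Lambda))/\min(1,W)$, taken to be 0 when there is no output, lies in $[0,4t]$ and has mean $Z$. So $O(t^2)$ runs give an estimate $\hat Z$ such that $|\hat Z-Z|\leq Z_0$ with probability at least $0.95$.

Next we define a random set $A\subseteq V\times\Z$. A coin with success probability $h(x,j)$ can be simulated with one walk of length $t$. We put $(x,j)$ in $A$ if at least $3c/16$ out of $c$ such coins succeed. The coins of a pair are tossed when first needed, and are then remembered. If $h(x,j)\geq1/4$, then Hoeffding's inequality shows that the pair is omitted with probability $e^{-\Omega(c)}$. If $h=h(x,j)<1/8$, then it is included with probability at most
\[\tfrac{16}3h\cdot\PP\big(\mathrm{Bin}(c-1,h)\geq\tfrac{3c}{16}-1\big)=h\,e^{-\Omega(c)}.\]
By \eqref{mass}, for a suitable $c=O(\log(tn))$ we have, with probability at least $0.95$,
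\[\{h\geq1/4\}\subseteq A\subseteq\{h\geq1/8\}.\]
Fix such an $A$. By \eqref{mass} again, $|A|\leq n_H:=16tn$.

Let $H$ be the graph on $A$ in which $(x,j)$ and $(y,j)$ are adjacent whenever $xy\in G_j$, this edge having log-odds $f_j(xy)\in[-1,1]$. Add isolated vertices so that $H$ has exactly $n_H$ vertices. A step of the walk on $H$ costs $O(ct)$ queries. We apply Proposition~\ref{trial} to $H$, with our $\Lambda$ and with
\[\delta=\frac{\eps}{16000\,t}\leq\frac\eta2.\]
Consider the following experiment: run the sampling procedure, and if its starting vertex and scale form a pair in $A$, perform a trial in $H$ at that pair. Each element of $A$ is chosen with probability between $1/n_H$ and $8/n_H$. So the probability $\beta$ of an alarm satisfies $b\leq\beta\leq8b$. Repeating the experiment $O(\delta^{-2})$ times gives an estimate $\hat\beta$ such that $|\hat\beta-\beta|\leq10\delta$ with probability at least $0.95$.

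\emph{The tester accepts if and only if $\hat Z\leq2Z_0$ and $\hat\beta\leq50\delta$.} As $\Lambda,t,c$ and $1/\delta$ are polynomial in $\eps^{-1}\log n$, the number of queries is as claimed. Their choice depends on $f$ only through $|f|$, so one round suffices. With probability at least $0.85$, the set $A$ and both estimates are as above, which we now assume.

If $f$ is a gradient, then so are the log-odds on $H$. Thus $Z\leq Z_0$ and $\beta\leq40\delta$, and the tester accepts.

Conversely, suppose that the tester accepts. Then $Z\leq3Z_0$ and $b\leq60\delta$. Proposition~\ref{trial} gives a set $F'$ of at most $244\,\delta\,dn_H\leq\eps dn/4$ edges of $H$. Let $F$ be the union of the projection of $F'$ to $G$ and the set given by Lemma~\ref{scales}, so that $\mu(F)\leq\eps/2$. Let $C$ be a closed walk of length at most $\Lambda$ in $G-F$ on which $f$ is not identically zero, and choose $j$ with $2^{j-1}<\max_{e\in C}|f(e)|\leq2^j$. Either $C$ lifts to a closed walk in $H-F'$ at scale $j$, or it visits a vertex $x$ with $h(x,j)<1/4$. In both cases $|f_j(C)|\leq\eta/2$, which implies \eqref{rel}. By Lemma~\ref{short}, the input is not $\eps$-far.
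\end{proof}

{\bf Remark:} The bounds in Proposition~\ref{root}\,(i) and (ii) are sharp up to a factor $(\log n)^{O(1)}$, as one would expect from \cite{GR99}. Run Steps 1 and 2 of a trial on $G$ with $m=n$, and reject only if $\sigma'$ is defined and differs from $\sigma$. The proof of Proposition~\ref{trial} shows that $\sigma'$ is undefined with probability at most $4\delta$, whatever $f$ is. If $b'$ is the probability of rejection, then Lemma~\ref{predict} with $U=V$ makes $f$ a gradient outside a set $F$ with $\mu(F)\leq2b'+11\delta$. So it suffices to take $\delta=\eps/13$ and repeat $O(1/\eps)$ times.

\section{Proofs of Theorem \ref{lower} and Proposition \ref{root}}\label{secLower}

We use random layered graphs, following the lower bounds for bipartiteness \cite{GR02} and for acyclicity \cite{BR}; the exponent $1/3$ arises just as in the latter. To reach $2/5$ we taper the layers, so that the ends of the graph cannot be found by sampling vertices.

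Let $(e_y)$ be non-negative integers with finite sum, indexed by $\Z$ or by a cyclic group $\Z_N$. Take disjoint layers $V_y$ of size $w_y=e_{y-1}+e_y$, and let $n'=\sum_yw_y$. For each of $d$ colours and each $y$, take $e_y$ abstract arcs of \emph{level} $y$. Independently for each colour and each $y$, map the tails of level $y$ together with the heads of level $y-1$ onto $V_y$ by a uniform bijection. Each colour then forms a directed perfect matching. Name the vertices by a uniform permutation of $\{1,\dots,n'\}$.

We obtain a stochastic graph by deleting all arcs that have a parallel or antiparallel partner, and letting the head of each remaining arc beat its tail with probability $2/3$. We will always have $n/8\leq n'\leq n$, and we add $n-n'$ isolated vertices with fixed names. When the index set is $\Z$, the scores $a=2^y$ on $V_y$ satisfy \eqref{bt}. We write $\mathcal G_N$ for the model indexed by $\Z_N$ with all $e_y$ equal.

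\begin{lemma}\label{far}
For every $\kappa>0$ there is $d$ such that, with probability $1-o(1)$, the graph $\mathcal G_1$ has at least $(|A||B|/n'^2-\kappa)dn'/2$ arcs from $A$ to $B$ for all $A,B\subseteq V_0$.
\end{lemma}
\begin{proof}
Before the deletions, the expected number of such arcs is $(|A||B|/n'^2-o(1))dn'/2$. A transposition in one of the bijections changes the number by at most 2. By Azuma's inequality, it falls short of its mean by $\kappa dn'/8$ with probability at most $\exp(-\kappa^2dn'/512)$. For $d\geq1024/\kappa^2$ we may sum this over the $4^{n'}$ pairs $A,B$. The expected number of deleted arcs is $O(d^2)$.
\end{proof}

Fix $d$ corresponding to $\kappa=1/8$. Given any scores, let $A$ and $B$ be the stronger and the weaker half of $V_0$. There are at least $dn'/16$ arcs from $A$ to $B$, and on each of them the scores give a probability that is wrong by at least $1/6$. So $\mathcal G_1$ is $10^{-3}$-far with probability $1-o(1)$.

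We let the tester ask for the partner of a vertex in a given colour, before the deletions. An ordinary query is simulated by $d$ such queries, within the same round. Consider a deterministic tester making $q$ queries of the new kind, and never asking for an arc that it already knows. In the \emph{fair process}, each query is answered by a uniform unseen name and an independent uniform direction. The explored graph is then a forest with at most $2q$ nodes, and we root each tree at its first node. Let $\sigma(v)$ be the number of forward arcs minus the number of backward arcs on the path from the root to $v$.

We enrich the fair process with hidden data. Each root receives a uniform vertex, and hence a layer $y$. Each other node $v$ of its tree receives a uniform vertex of $V_{y+\sigma(v)}$, and each edge receives a uniform abstract arc of the appropriate colour and level. These choices are independent. Given a set of \emph{safe} layers $y$, all with $e_{y-1},e_y>0$, call a run \emph{good} if all nodes lie in safe layers and no vertex or abstract arc is assigned twice.

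\begin{lemma}\label{couple}
If $|e_y/w_y-1/2|\leq\theta$ for all safe $y$, then the total variation distance between the tester's transcripts in the layered model and in the fair process is at most $\PP(\text{the run is not good})+O(\theta\sqrt q)$.
\end{lemma}
\begin{proof}
Define the \emph{biased process} like the enriched fair process, except that an arc queried at a node of layer $y$ points forward with probability $e_y/w_y$. Stop both processes when a node falls in an unsafe layer. By the chain rule their relative entropy is $O(q\theta^2)$, so their total variation distance is $O(\theta\sqrt q)$.

It now suffices to check that each good run is at least as likely in the layered model as in the biased process. In the latter, a root contributes a factor $1/n'$ to the probability. An edge of level $y$, together with its new node, contributes $1/(w_yw_{y+1})$ divided by the current number of unseen names. In the layered model, the naming contributes the reciprocal of the current number of unseen names for every node. The bijections place the ends of the specified arcs at the specified vertices with probability at least the product of the factors $1/(w_yw_{y+1})$.
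\end{proof}

For $\mathcal G_N$, all layers can be declared safe with $\theta=0$. Thus
\begin{equation}\label{cyc}
\text{the transcript in $\mathcal G_N$ is within $O(q^2N/n)$ of the fair one.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\lambda=\ln n$, and suppose that $1\leq q\leq d\,n^{2/5}r^{-1/5}\lambda^{-2}$. We may assume that $r\leq q$. Let $N=\lceil\lambda\sqrt{rq}\rceil\leq2\lambda q$. Then
\begin{equation}\label{par}
q^2N=O(n\lambda^{-4})\qquad\text{and}\qquad qN^2=O(n\lambda^{-3}).
\end{equation}
Consider the model indexed by $\Z$ with
\[e_y=\Big\lfloor\frac n{8N}\exp(-|y|/N)\Big\rfloor.\]
It satisfies \eqref{bt}, and $n/8\leq n'\leq n$ for large $n$. Call $y$ safe if $|y|\leq Y:=N\ln(q\lambda)$. For $|y|\leq Y+2$ we have $e_y=\Omega(n/(Nq\lambda))$, which exceeds $N$ by \eqref{par}. So Lemma~\ref{couple} applies with $\theta=O(1/N)$, and $\theta\sqrt q=o(1)$. We claim that the run is good with probability $1-o(1)$.

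In the fair process, condition on all that the tester knows just before a round ends. The directions of the edges found in that round are still independent and uniform. By Hoeffding's inequality, their signed sum along a path of $s$ such edges exceeds $\lambda\sqrt s$ in absolute value with probability at most $2e^{-\lambda^2/2}$. There are $O(q^2)$ paths in each round, so with probability $1-o(1)$ this never happens. The edges of a path leaving a root are found in order, so the path splits into at most $r$ segments, each found in one round. By the Cauchy--Schwarz inequality, we then have $|\sigma(v)|\leq\lambda\sqrt{rq}\leq N$ for all nodes $v$.

Fix a transcript with this property. The layers of the roots are independent of it. Each root has $|y|>Y-N$ with probability $O(e^{-Y/N})=O(1/(q\lambda))$. So with probability $1-o(1)$ no root does, and then all nodes are safe. The probability that no root does and two given nodes $v,v'$ receive the same vertex is at most
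\[\sum_{|y|\leq Y-N}\frac{w_y}{n'}\cdot\frac1{w_{y+\sigma(v)}}=O(Y/n).\]
The same bound holds for two edges receiving the same abstract arc. As $q^2Y/n=o(1)$ by \eqref{par}, the claim follows.

By Lemma~\ref{couple} and \eqref{cyc}, the transcripts in this model and in $\mathcal G_1$, taken with the same $n'$, are within $o(1)$ of each other. This remains true for a randomized tester, by averaging over its coins. Since $\mathcal G_1$ is $10^{-3}$-far with probability $1-o(1)$, the first assertion follows. The second follows by letting $r$ be the number of queries.
\end{proof}

\begin{proof}[Proof of Proposition \ref{root}]
Let $q=o(\sqrt n)$.

(i) By \eqref{cyc}, with probability $1-o(1)$ the tester sees only a forest in $\mathcal G_1$. The weights of a forest extend to a Bradley--Terry model on the same graph, so a one-sided tester must accept.

(ii) Take the graph of $\mathcal G_1$ and independent uniform values $\phi(v)\in[0,1]$. In one input let $f$ be the gradient of $\phi$, and in the other add $n^{-2}$ to it along every arc. If the second input agrees with the gradient of some $\psi$ on an arc, then $\psi-\phi$ increases along that arc. By Lemma~\ref{far}, this fails on at least $dn'/16$ arcs, so the second input is far in $L_0$. In the fair process, its answers are those of the gradient of $\phi+n^{-2}\sigma$. The value at each new node is thus shifted by at most $qn^{-2}$, and the two transcripts are within $2q^2n^{-2}=o(1)$. Now apply \eqref{cyc}.

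(iii) Let $N=\lceil1/\eps'\rceil$. Changing the weights on the arcs of one level of $\mathcal G_N$ produces a Bradley--Terry model, so $\mathcal G_N$ is not $\eps'$-far. By \eqref{cyc}, the tester cannot distinguish it from $\mathcal G_1$.
\end{proof}

\section{Balanced cycles in groups}\label{secGroups}

Let $\Gamma$ be a group and $\Sigma=\Sigma^{-1}$ a finite subset of it. A labelling $f(xy)=f(yx)^{-1}\in\Sigma$ of the edges of $G$ is \emph{balanced} if the product along every closed walk is 1. Equivalently, $f(xy)=\phi(x)^{-1}\phi(y)$ for some $\phi:V\to\Gamma$. The labelling is \emph{$\eps$-far} if at least $\eps dn$ edges must be deleted to make it balanced.

\begin{theorem}\label{groups}
Let $\Gamma$ be a finitely generated group of polynomial growth.
\begin{enumerate}[(i)]
\item If $\Gamma$ is torsion-free, then for every fixed $\Sigma$ balance is testable with $n^{2/5}(\eps^{-1}\log n)^{O(1)}$ queries.
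\item Otherwise, there are $\Sigma$, $d$ and $\eps$ for which $\Omega(\sqrt n)$ queries are necessary.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Replace sums along walks by products, and let $L$ count the times $s<T$ with $S_s=1$. Lemma~\ref{predict} holds with the same proof, taking $\phi(x)=h_x(\rho(x))^{-1}$.

In Lemma~\ref{recur}, use counting measure on $\Gamma$, together with $\tilde Pg(x,z)=\E_xg(X_1,zS_1)$ and $g(x,z)=\sum_{s<T}\PP_x(zS_s=1)$. The bounds on $\|u_x\|_2$ and $\Delta$ remain valid, and $u_x(1)=1$ for recurrent $x$. Suppose that the product $\sigma$ along $C$ is not 1. Then its powers are distinct, and $u_x$ has finite support, so $\sum_z|u_x(z)^2-u_x(z\sigma)^2|\geq1$. This contradicts the upper bound in \eqref{tele}. Hence $\sigma=1$.

Let $B$ be the set of products of at most $t_2$ elements of $\Sigma$, so that $|B|=t_2^{O(1)}$. Replace $3t_2$ by $|B|$ in the definition of $m$. In Proposition~\ref{trial}, replace the sets $V_i$ by the fibres $\phi^{-1}(z)$, and call $z$ wide if $|\phi^{-1}(zB)|>m$. At most $|B|n/m$ elements are wide, and the rest of the proof is unchanged. Thus $b\leq5\delta$ for balanced inputs. For any input, all closed walks of length at most $\Lambda$ have product 1 once a set $F$ with $\mu(F)\leq4b+4\delta$ is deleted.

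Take $\Lambda=2R+1$ and apply Lemma~\ref{balls} to $G-F$. In the remaining graph, all fundamental cycles of breadth-first trees grown from the centres have product 1, so this graph is balanced. An $\eps$-far input therefore has $\eps\leq4b+5\delta$. With $\delta=\eps/45$ this gives $b\geq10\delta$, and $O(\delta^{-2})$ trials distinguish the two cases.

(ii) Let $z$ have finite order $N\geq2$, and label every arc of the models of Section~\ref{secLower} by $z$. Then $\mathcal G_N$ is balanced. A balanced spanning subgraph of $\mathcal G_1$ admits a map $\phi$ with values in $\langle z\rangle$, and it contains no arc inside the largest fibre of $\phi$ in $V_0$. By Lemma~\ref{far} with $\kappa=1/(2N^2)$, it therefore omits at least $dn'/(4N^2)$ arcs. Now apply \eqref{cyc}.
\end{proof}

For example, suppose that the arcs of a bounded-degree digraph are visible from both ends. Then the existence of a homomorphism to the infinite directed path is testable with $\tilde O(n^{2/5})$ queries, while for a directed cycle of any fixed length $N\geq2$ one needs $\Omega(\sqrt n)$.

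\section{Open Problems}

Theorems \ref{main} and \ref{lower} determine the exponent for testers with $n^{o(1)}$ rounds. A tester with many rounds can keep moving towards stronger players, and so reaches the ends of our layered graphs much sooner than a random walk does. On general graphs this strategy runs into local maxima, and we do not know whether it helps.

\begin{problem}
What is the exponent, in $[1/3,2/5]$, of the query complexity of the Bradley--Terry condition for unrestricted testers?
\end{problem}

Polynomial growth entered the proof of Theorem~\ref{groups} only through the size of $B$.

\begin{problem}
Is balance testable with $o(\sqrt n)$ queries over every finitely generated torsion-free group?
\end{problem}

\end{document}
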